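# Active preference learning under convex models: The instance-wise cost of von Neumann and Blackwell winners

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are cyclic, or criteria conflict, the best object must be replaced by a lottery: the von Neumann winner or its multi-criteria counterpart, the Blackwell winner. We study how many actively chosen comparisons are needed to learn such a lottery on each individual instance, when comparisons share structure. The structure may be any symmetric convex class of utility functions, which covers linear features, kernel and Lipschitz classes, and arbitrary finite policy classes.

For one criterion, the answer is the value of the same experimental design problem that governs the search for the maximizer of a utility function. Our non-asymptotic upper and lower bounds agree up to logarithmic factors and a universal constant in the radius of the class. For linear classes, the change of radius costs only an additive term of the order of the dimension. For several criteria and polyhedral targets, we obtain the same characterization for learning a Blackwell winner together with a certificate of optimality, up to the cost of estimating one score vector. We also show that without the certificate, no algorithm is close to optimal on every instance.

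## 1 Introduction

Systems that learn from people often ask for comparisons, and comparisons are expensive. Two things keep their number down. The first is generalization: an answer about one object says something about similar objects. The second is adaptivity: clearly poor objects need little attention. When preferences come from a utility function, experimental design combines the two in a way that is nearly optimal on every instance [SLM14, FJJR19, LRNJJ22].

The preferences of a population need not come from a utility function. Dudík et al. [DHSSZ15] therefore proposed to learn a von Neumann winner, a lottery that no object beats. Bhatia et al. [BPBDW20] introduced the Blackwell winner for comparisons along several criteria. Both notions are now used in fine-tuning language models [Mun+24, Zha+26].

Bhatia et al. showed that about $d^2k/\epsilon^2$ passively sampled comparisons are necessary and sufficient for $d$ unrelated objects, $k$ criteria and accuracy $\epsilon$. They asked how this cost depends on the instance, and what changes when comparisons are chosen actively. We answer these questions jointly, in a setting that also allows generalization across objects, contexts and the facets of the target set.

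**Why lotteries complicate experimental design:** Utility-based methods discard an object once it is seen to be worse than another, and then design an experiment for the survivors. With cyclic preferences this is unsound. An object that loses badly to the current candidate may be the only one that beats the next candidate. The right experiment depends on how each object fares against the winner, which is itself unknown.

For example, take many objects with $p$ features each. Suppose that those which nearly tie with the winner span only $s\ll p$ dimensions, and that the others lose by a constant margin. Treating the objects separately costs $\epsilon^{-2}$ for each near tie. Worst-case bounds for self-play give about $p/\epsilon^2$. Someone who was told the winner could check it with about $s/\epsilon^2+p$ comparisons. Our algorithm finds the winner at this last cost, up to logarithmic factors, without being told the subspace.

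**Contributions:**

- For one criterion and every symmetric convex model, we bound the active sample complexity of each instance from above and below by one design problem, evaluated at two radii (Theorem 1). In this sense, cycles add no statistical cost to the corresponding utility-based problem.
- For several criteria, we prove the analogous result for certified Blackwell winners (Theorem 2). The overhead is logarithmic in the number of objects and in the number of facets of the target set.
- For the original problem of Bhatia et al., we show that the active minimax cost is $\widetilde\Theta(dk/\epsilon^2)$, and that instance optimality is impossible (Proposition 1).

All upper bounds come from one algorithm, which learns the lottery and the experiment together and never discards an object (Section 4.4). Proofs are in the appendices.

## 2 Related work

**Winners from comparisons.** Self-play gives worst-case guarantees for von Neumann winners over policy classes [DHSSZ15]. Recent contextual bandit algorithms attain comparable worst-case rates with an optimization oracle [BH26]. Gap-dependent regret bounds for unstructured matrices appear in [BKSZ16, ILTW25]. Saad et al. [STV26] study identification when a Condorcet winner is promised.

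**Equilibria from noisy entries.** Near-optimal instance-dependent bounds have been proved for games with two columns [MJR23] and for pure equilibria [MBJR24]. Jiang and Zhang [JZ26] control the bias of an equilibrium estimate in terms of condition numbers. Maiti [Mai25] posed the general unstructured case as an open problem. These works treat the entries of the matrix as unrelated. Our concern is shared structure, where the cost is no longer a sum over objects.

**Structured pure exploration.** For utility-based problems, design-based guarantees are known for linear [SLM14, FJJR19], combinatorial [CGLQW17], kernel [CKJ21] and contextual [LRNJJ22] models. Like ours, they carry a factor logarithmic in the number of candidates, which cannot be avoided in the combinatorial setting [CGLQW17]. Degenne and Koolen [DK19] treat finitely many possible answers, several of which may be correct, in the limit $\delta\to0$.

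**Techniques.** We use Donoho's linear estimators for convex classes [Don94], and truncation in the style of Catoni [Cat12]. Our online learner is a weighted-entropy method with a second-order correction, following [BDHN19, CLW21]. The final step of its analysis is a self-bounding argument, as in [ZS21, ILTW25]. Finding a design by playing a game appears in [DKM19]. The new ingredient is a bonus that accumulates the inaccuracies of past designs. The same bonus bounds the noise of the averaged design and sets the learning rate of each object.

## 3 Framework for structured preference learning

We write $\Delta_d$ for the probability simplex on $[d]$. Functions of objects are extended linearly to lotteries. The letters $c,C$ denote positive universal constants.

### 3.1 Probabilistic model for comparisons

Let $\mathcal X$ be a finite set of contexts with a known distribution $D$, and let $\mathcal A$ be a finite set of actions. Each object $i\in[d]$ is a policy $i:\mathcal X\to\mathcal A$. In context $x$, action $a$ beats action $b$ along criterion $j\in[k]$ with probability
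$$P^j(x,a,b)=1-P^j(x,b,a).$$
The *score vector* $P(i,i')$ has entries $P^j(i,i')=\mathbb E_{x\sim D}P^j(x,i(x),i'(x))$.

A *utility* is a function $g:\mathcal X\times\mathcal A\to\mathbb R$. We put
$$g(i)=\mathbb E_{x\sim D}\,g(x,i(x)),\qquad \operatorname{osc}(g)=\max_{x,a,b}|g(x,a)-g(x,b)|.$$
Fixing an opponent $i$ and a criterion $j$ produces a utility,
$$u_i^j(x,a)=P^j(x,a,i(x))-\tfrac12 .$$

**Definition 1.** A *model* is a closed convex set $\mathcal U=-\mathcal U$ of utilities with $\operatorname{osc}\le1$ that is invariant under adding functions of the context alone. We write $\mathcal P(\mathcal U)$ for the set of tensors $P$ such that every $u_i^j$ belongs to $\mathcal U$.

The utility may change from one opponent to the next, so no transitivity is assumed.

**Example: Linear models.** Let $V$ be a space of utilities that contains the functions of the context and has dimension $p$ modulo those functions. Take $\mathcal U=\{g\in V:\operatorname{osc}(g)\le1\}$.

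With one context, this includes $P(a,b)=\frac12+\phi(a)^\top\Theta\phi(b)$ for known features $\phi$ and an unknown skew-symmetric $\Theta$. If $V$ contains all utilities, we obtain an arbitrary policy class with no assumption on $P$. If moreover there is one context and the objects are the actions, we obtain the model of [BPBDW20], which we call *unstructured*. ♣

**Example: Nonparametric models.** With one context, $\mathcal U$ may be the set of 1-Lipschitz functions on a metric space of diameter at most one. It may also be a ball of a reproducing kernel Hilbert space plus the constants, restricted to $\operatorname{osc}\le 1$. ♣

### 3.2 Winners and certificates

For $k=1$, a lottery $\pi\in\Delta_d$ is an *$\epsilon$-von Neumann winner* if $P(\pi,i)\ge\frac12-\epsilon$ for all $i$.

For general $k$, fix a monotone polyhedral target
$$S=\{z\in\mathbb R^k:\langle w_l,z\rangle\ge\theta_l\ \text{ for all } l\in[m]\},\qquad w_l\in\Delta_k,\quad\theta_l\in[0,1].$$
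Targets in [BPBDW20] are monotone subsets of $[0,1]^k$. Passing to the upward closure does not change their distance from any score vector.

Call a pair $q=(i,l)$ a *challenge*, and define
$$M(\pi,q)=\langle w_l,P(\pi,i)\rangle-\theta_l,\qquad M^*=\max_\pi\min_qM(\pi,q).$$
The largest $\ell_\infty$-distance from $S$ of a score vector of $\pi$ is $v(\pi)=(-\min_qM(\pi,q))_+$. A lottery is an *$\epsilon$-Blackwell winner* if it minimizes $v$ to within $\epsilon$.

Let $y$ be a distribution over challenges. The pair $(\pi,y)$ is *$\epsilon$-certified* if
$$\max_iM(i,y)-\min_qM(\pi,q)\le\epsilon. \tag{1}$$
In that case $\pi$ is an $\epsilon$-Blackwell winner, and $y$ names the opponents and trade-offs that prevent any lottery from doing much better.

## 4 Statistical guarantees and computational approach

### 4.1 Observation model and complexity measures

An algorithm adaptively chooses tuples $(x,a,b,j)$ and receives independent Bernoulli outcomes with means $P^j(x,a,b)$. It stops after $\tau$ comparisons.

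Fix $\epsilon\in(0,\frac12]$ and $\delta\in(0,0.01]$. An algorithm is *correct* for a task if, for every $P\in\mathcal P(\mathcal U)$, it stops almost surely and returns a valid answer with probability at least $1-\delta$. Our lower bounds concern *interior* instances, meaning tensors in $\mathcal P(\frac12\mathcal U)$ with all entries in $[\frac14,\frac34]$.

An *allocation* is a nonnegative function $N$ on $\mathcal X\times\mathcal A$. Write $|N|$ for its total mass and $\|g\|_N^2=\sum_{x,a}N(x,a)g(x,a)^2$. For a radius $r>0$ and a vector of gaps $\xi\in\mathbb R^d$, define
$$\mathsf C_r(\xi)=\inf\Big\{|N|:\ g(i)-g(i')\le\xi_i+\xi_{i'}\ \text{ for all } i,i' \text{ and all } g\in r\,\mathcal U \text{ with }\|g\|_N\le1\Big\}. \tag{2}$$
This is the size of the smallest experiment that resolves every pair of objects to within their gaps. It is infinite if a gap is negative. It is nondecreasing in $r$ and nonincreasing in $\xi$, and for $t>0$,
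$$\mathsf C_{r/t}(\xi)=t^2\,\mathsf C_r(t\xi). \tag{3}$$
For $r=\infty$, we let $g$ range over the span of $\mathcal U$. Throughout, set
$$r_-=\tfrac1{64},\qquad r_+=2000,\qquad \mathcal L(n)=\log\tfrac1\delta+\log\tfrac n\epsilon\,\log^2\tfrac1\epsilon .$$

### 4.2 A single criterion

For $k=1$, define
$$\xi_i^\pi=\epsilon+P(\pi,i)-\tfrac12,\qquad H_r(P)=\inf_{\pi\in\Delta_d}\mathsf C_r(\xi^\pi).$$

**Theorem 1.** *Fix any model $\mathcal U$, and consider the task of finding an $\epsilon$-von Neumann winner.*

*(a) There is a correct algorithm such that, for every $P\in\mathcal P(\mathcal U)$,*
$$\mathbb E_P\,\tau\le C\,\big(1+H_{r_+}(P)\big)\,\mathcal L(d).$$

*(b) Every correct algorithm satisfies, for every interior $P$,*
$$\mathbb E_P\,\tau\ge c\,H_{r_-}(P)\log\tfrac1\delta .$$

The algorithm is given no information about $P$ beyond the model. The winner need not be unique, sparse or well conditioned. Part (b) applies even to an algorithm tailored to $P$.

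For a general model, $H_{r_+}$ can be much larger than $H_{r_-}$. For linear models the difference is bounded independently of $P$ and $\epsilon$.

**Corollary 1.** *In a linear model of dimension $p$, we have $H_{r_-}\le H_{r_+}\le H_\infty\le H_{r_-}+Cp$. Hence on every interior instance, the algorithm of Theorem 1 is optimal up to logarithmic factors and an additive term $O(p\,\mathcal L(d))$.*

To compare with utility-based learning, let $\pi^*$ be an exact winner of an interior $P$, and put $u=\sum_i\pi^*_iu_i$. The instance
$$P'(x,a,b)=\tfrac12+\tfrac12\big(u(x,a)-u(x,b)\big)$$
is interior and transitive. Since $\max_iu(i)=0$, its gaps at any lottery are at most $\epsilon-u(i)=\xi_i^{\pi^*}$. Therefore $H_r(P)\le H_r(P')$. The proof of part (b) for $P'$ uses only transitive alternatives. So, up to the losses in Theorem 1, learning $P$ costs no more than learning $P'$ with a promise of transitivity.

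**Example: Features.** With one context and features $\phi(a)$ whose coordinates form a basis of $V$,
$$\mathsf C_\infty(\xi)=\inf_\lambda\max_{i,i'}\frac{\|\phi(i)-\phi(i')\|^2_{\Sigma(\lambda)^{-1}}}{(\xi_i+\xi_{i'})^2},\qquad \Sigma(\lambda)=\mathbb E_{a\sim\lambda}\,\phi(a)\phi(a)^\top .$$
This is a pairwise form of the complexity of transductive linear bandits [FJJR19]. In the example of Section 1, use one Kiefer–Wolfowitz design [KW60] on the near ties and another on all actions. This gives $H_\infty\le C(s/\epsilon^2+p)$. ♣

**Example: Policy classes.** When $V$ contains all utilities,
$$\mathsf C_\infty(\xi)=\inf_\lambda\max_{i,i'}\frac1{(\xi_i+\xi_{i'})^2}\sum_{x:\,i(x)\ne i'(x)}\Big(\frac{D(x)^2}{\lambda(x,i(x))}+\frac{D(x)^2}{\lambda(x,i'(x))}\Big),$$
where $\lambda$ is a distribution on $\mathcal X\times\mathcal A$. The cost is concentrated on contexts where competitive policies disagree. In particular $H_\infty\le|\mathcal A|/\epsilon^2$, whatever the number of contexts. ♣

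**Example: Lipschitz preferences.** For dyadic $t$, cover $\{i:t\le\xi_i<2t\}$ by $\mathcal N_t$ balls of radius $t/(2r)$, and give each center mass $4/t^2$. This shows $\mathsf C_r(\xi)\le4\sum_t\mathcal N_t/t^2$ for positive gaps. Thus a zooming bound in the sense of [KSU08] holds for cyclic preferences. ♣

### 4.3 Multiple criteria

For a tuple of utilities $g=(g^1,\dots,g^k)$ and a challenge $q=(i,l)$, put $g(q)=\sum_jw_{lj}\,g^j(i)$. Define $\mathsf C^S_r$ as in (2), with challenges in place of objects, with $g\in(r\,\mathcal U)^k$, and with allocations on triples $(x,a,j)$. It also satisfies (3). Let
$$\xi_i^y=\epsilon+M^*-M(i,y),\qquad \zeta_q^\pi=\epsilon+M(\pi,q)-M^*,$$
$$H_r^S(P)=\inf_y\mathsf C_r(\xi^y)+\inf_\pi\mathsf C^S_r(\zeta^\pi).$$
The first term is the cost of checking that no object improves on the winner. The second is the cost of checking that the winner withstands every challenge. It accounts for the fact that one comparison informs many facets.

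**Theorem 2.** *Fix any model $\mathcal U$ and target $S$, and consider the task of finding an $\epsilon$-certified pair.*

*(a) There is a correct algorithm such that, for every $P\in\mathcal P(\mathcal U)$,*
$$\mathbb E_P\,\tau\le C\,\big(1+H^S_{r_+}(P)\big)\,\mathcal L(dm).$$

*(b) Every correct algorithm satisfies, for every interior $P$,*
$$H^S_{r_-}(P)\le C\Big(\frac{\mathbb E_P\,\tau}{\log(1/\delta)}+\frac k{\epsilon^2}\Big).$$

*(c) In the unstructured model, let $P$ be interior, and suppose that every $\epsilon$-certified pair has $\max_i\pi_i\le1-\kappa$. Then every correct algorithm satisfies*
$$H^S_\infty(P)\le \frac C{\kappa^2}\Big(\frac{\mathbb E_P\,\tau}{\log(1/\delta)}+dk\Big).$$

The term $k/\epsilon^2$ in part (b) is the cost of estimating one score vector. Part (c) removes it when the winner has to randomize. For linear models, the proof of Corollary 1 also gives $H^S_\infty\le H^S_{r_-}+Ckp$.

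Part (a) is in particular an upper bound for finding a Blackwell winner without a certificate. The next result shows that this bound is minimax optimal up to logarithmic factors. It also shows that the uncertified task admits no analogue of Theorem 1.

**Proposition 1.** *Consider the task of finding an $\epsilon$-Blackwell winner in the unstructured model, with $d\ge6$ and $\delta=0.01$.*

*(a) For $S=[\frac12,\infty)^k$ and $\epsilon\le\frac1{16}$, the minimax expected number of active comparisons is $\widetilde\Theta(dk/\epsilon^2)$.*

*(b) For $S=[0.4,\infty)^2$ and $\epsilon=1/(200\sqrt d)$, there is a family of interior instances with the following two properties. For each instance, some correct algorithm uses $O(d\log d)$ comparisons in expectation on it. Every correct algorithm uses $\Omega(d^2)$ comparisons in expectation on at least one of them.*

### 4.4 Computing the winner

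We describe the algorithm for an abstract problem that contains both tasks.

The learner knows a finite set $\mathcal Z$, a closed convex set $\mathcal G=-\mathcal G\subseteq\mathbb R^{\mathcal Z}$, linear functionals $\ell_1,\dots,\ell_n$ on $\mathbb R^{\mathcal Z}$, and offsets $\vartheta\in\mathbb R^n$. It does not know the functions $u_1,\dots,u_n\in\mathcal G$ or the skew-symmetric matrix $A\in[-2,2]^{n\times n}$.

We assume that $A(i,i')-\vartheta_i-\ell_i(u_{i'})$ does not depend on $i$. Since $A(\pi,\pi)=0$, it follows that
$$A(i,\pi)=\vartheta_i-\vartheta_\pi+(\ell_i-\ell_\pi)(u_\pi)\qquad\text{for all }\pi\in\Delta_n. \tag{4}$$
A query $(z,i)$ returns an independent variable in $[-1,1]$ with mean $u_i(z)$. The goal is to find $\pi$ with $\max_iA(i,\pi)\le\epsilon$.

**Designs and estimators.** Fix a budget $T\ge1$. For a distribution $\lambda$ on $\mathcal Z$ and a linear functional $f$, let
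$$\sigma_\lambda(f)=\sup_{g\in\mathcal G}\frac{|f(g)|}{\sqrt{1+T\|g\|_\lambda^2}}.$$
This is a seminorm in $f$, possibly infinite. As a supremum of continuous convex functions, it is convex and lower semicontinuous in $\lambda$. Hence the set
$$\mathcal F=\big\{(\lambda,b):\ b\in[0,1]^n,\ \ \sigma_\lambda(\ell_i-\ell_{i'})\le b(i)+b(i')\ \text{ for all } i,i'\big\}$$
of designs paired with achievable accuracies is convex and compact. Write $\langle h,g\rangle_\lambda=\mathbb E_{z\sim\lambda}h(z)g(z)$.

**Lemma 1.** *If $\sigma=\sigma_\lambda(f)$ is finite, there is an $h$ with $\|h\|_\lambda\le\sqrt T\sigma$ and $|\langle h,g\rangle_\lambda-f(g)|\le\sigma$ for all $g\in\mathcal G$.*

The next lemma takes the variance from one design and the bias from another.

**Lemma 2.** *Let $(\lambda,b),(\mu,s)\in\mathcal F$ and $\nu=(\lambda+\mu)/2$. There are $h_1,\dots,h_n$ and a linear functional $f_0$ such that, for all $i$ and all $g\in\mathcal G$,*
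$$\|h_i\|_\nu\le9\sqrt T\,b(i),\qquad |\langle h_i,g\rangle_\nu-\ell_i(g)-f_0(g)|\le9\,s(i).$$

**Parameters.** Set
$$\Lambda=\log\frac{501}\epsilon,\qquad L=\Lambda+\log(2n),\qquad \eta=\frac1{243\,TL\Lambda},\qquad \rho=81\eta^2TL^2 .$$
Let $R$ be the least integer with $(1+\eta)^R\ge e^\Lambda$. Put $\varphi(t)=t\log(te^L)-t+e^{-L}$, which is nonnegative. Let $[\cdot]$ denote truncation to $[-1,1]$.

> **Search$(T)$.** If $\mathcal F$ is empty, fail. Otherwise choose $\lambda_1$ with $(\lambda_1,\mathbf 1)\in\mathcal F$, and set $G_1=0$, $B_1=\mathbf 1$ and $\Gamma_1=1$.
>
> For $t=1,\dots,R$, put $\gamma_t=\eta\Gamma_t$ and $\beta_t=B_t/L$, and do the following.
>
> 1. Find a saddle point $(\pi_t;\mu_t,s_t)$ of
> $$\max_{\pi\in\Delta_n}\ \min_{(\mu,s)\in\mathcal F}\ \langle\pi,\,G_t+\gamma_t(\vartheta+20s)\rangle-\sum_i\beta_t(i)\varphi(\pi(i)).$$
> 2. Apply Lemma 2 to $(\lambda_t,B_t/\Gamma_t)$ and $(\mu_t,s_t)$, obtaining $\nu_t$ and $h_{t,1},\dots,h_{t,n}$.
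> 3. Draw $z_t\sim\nu_t$ and $i_t\sim\pi_t$ independently, and let $Y_t$ be the answer to the query $(z_t,i_t)$. Put $X_t(i)=\gamma_th_{t,i}(z_t)Y_t/\beta_t(i)$.
> 4. Update
> $$G_{t+1}(i)=G_t(i)+\gamma_t\big(\vartheta_i+20s_t(i)\big)+\beta_t(i)\big([X_t(i)]-2\rho\big),$$
> $$B_{t+1}=B_t+\gamma_ts_t,\qquad \Gamma_{t+1}=\Gamma_t+\gamma_t,\qquad \lambda_{t+1}=\frac{\lambda_t+\eta\mu_t}{1+\eta}.$$
>
> Return $\bar\pi=\sum_t\gamma_t\pi_t/\sum_t\gamma_t$ and $\bar\lambda=\lambda_{R+1}$.

By convexity of $\mathcal F$ and induction, $(\lambda_t,B_t/\Gamma_t)\in\mathcal F$ for all $t$, so step 2 is valid.

An object that the designs neglect accumulates a bonus $B_t(i)$. Unless it loses by enough to offset this bonus, its probability grows, and later designs attend to it.

> **Test$(T,\delta')$.** For each $i$, let $\sigma_i=\sigma_{\bar\lambda}(\ell_i-\ell_{\bar\pi})$, and take the corresponding $h_i$ from Lemma 1. Make $\lceil8\log(n/\delta')\rceil$ batches of $4T$ queries drawn from $\bar\lambda\otimes\bar\pi$. Let $\widehat A_i$ be $\vartheta_i-\vartheta_{\bar\pi}$ plus the median of the batch means of $h_i(z)Y$. Accept if $\widehat A_i+2\sigma_i\le\epsilon$ for all $i$.

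The full algorithm runs in stages $e=1,2,\dots$. Stage $e$ calls Search$(2^e)$ and, unless that fails, Test$(2^e,\delta/(2e^2))$. The first accepted lottery is returned. Every optimization step is a finite-dimensional convex or convex–concave problem.

**Theorem 3.** *The probability that the algorithm returns a lottery with $\max_iA(i,\pi)>\epsilon$ is at most $\delta$.*

*Suppose that a lottery $\pi^*$, with gaps $\xi_i=\epsilon+A(\pi^*,i)$, and an allocation $N$ on $\mathcal Z$ satisfy*
$$\ell_i(g)-\ell_{i'}(g)\le\xi_i+\xi_{i'}\quad\text{for all } i,i' \text{ and all } g\in1000\,\mathcal G\text{ with }\|g\|_N\le1. \tag{5}$$
*Then the expected number of queries is at most $C(1+|N|)\big(\mathcal L(n)+\log\log(3+|N|)\big)$.*

## 5 Discussion and future work

Under any symmetric convex model, finding a winning lottery costs little more than the best experiment for checking one. This carries the design-based theory of utility learning over to cyclic and multi-criteria preferences.

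Several questions remain. How far can the ratio $r_+/r_-$ be reduced for nonlinear models? Can the additive term in Theorem 2(b) be removed in general? Our algorithm stores a weight for each policy; can its instance-wise guarantee be obtained with only an optimization oracle?

## Appendix A: Analysis of the algorithm

### A.1 Proof of Theorem 3

We first analyze one call to Search with $\mathcal F$ nonempty. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Write
$$\Gamma=\Gamma_{R+1},\qquad \Gamma'=\Gamma-1=\sum_t\gamma_t,\qquad B=B_{R+1}.$$
We have $R\le3\Lambda/\eta$ and $\Gamma\le2\exp(\Lambda)$. The choice of parameters therefore gives
$$R\rho\le L,\qquad \rho\le\tfrac14,\qquad \Gamma'\ge\frac{500}\epsilon,\qquad n\Gamma\exp(-L)\le1,\qquad B(i)\le\Gamma,\qquad L\geq 4. \tag{6}$$
Define
$$K=\sum_t\gamma_t\langle\pi_t,s_t\rangle,\qquad Q=\max_i\Big\{A(i,\bar\pi)+\frac{4B(i)}{\Gamma'}\Big\}.$$
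Averaging over $i\sim\bar\pi$ shows that
$$Q\ge4\langle\bar\pi,B\rangle/\Gamma'\ge0. \tag{7}$$
We will bound $Q$ in terms of $K$, and then $K$ in terms of $Q$.

**Moments of one update.** Let $\bar X_t(i)=\mathbb E_tX_t(i)$. Lemma 2 gives $\mathbb E_tX_t(i)^2\le81\eta^2TL^2=\rho$, so $|\bar X_t(i)|\le\frac12$. For every real $x$ we have $\exp(\pm[x])\le1\pm x+x^2$. Suppressing the index $i$, we obtain
$$\mathbb E_t\exp(\pm[X_t])\le1\pm\bar X_t+\rho\le\exp(\pm\bar X_t+\rho). \tag{8}$$
Since $1+\bar X_t+\rho\le(1+\bar X_t)(1+2\rho)$, we also have
$$\mathbb E_t\exp([X_t]-2\rho)\le1+\bar X_t. \tag{9}$$

Put
$$F_t(i)=\gamma_t\vartheta_i+\beta_t(i)\bar X_t(i)=\gamma_t\big(\vartheta_i+\langle h_{t,i},u_{\pi_t}\rangle_{\nu_t}\big).$$
By convexity, $u_{\pi_t}\in\mathcal G$. Apply the bias bound of Lemma 2 together with (4). The common term $f_0$ cancels, and
$$F_t(i)-\langle\pi_t,F_t\rangle\ge\gamma_t\big(A(i,\pi_t)-9s_t(i)-9\langle\pi_t,s_t\rangle\big). \tag{10}$$

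**Upper bound on the potential.** Let
$$\Psi_t(G)=\max_{\pi\in\Delta_n}\Big\{\langle\pi,G\rangle-\sum_i\beta_t(i)\varphi(\pi(i))\Big\},$$
with $\beta_{R+1}=B/L$. Since $\varphi\ge0$ and $\beta_t$ is nondecreasing, we have $\Psi_1(0)\le0$ and $\Psi_{t+1}\le\Psi_t$.

Set $G_t^+=G_t+\gamma_t(\vartheta+20s_t)$. The lottery $\pi_t$ attains $\Psi_t(G_t^+)$, so
$$\Psi_t(G_t^+)\le\Psi_t(G_t)+\gamma_t\langle\pi_t,\vartheta+20s_t\rangle .$$
This maximizer has full support because $\varphi'(0)=-\infty$. Hence $G_t^+(i)-\beta_t(i)\varphi'(\pi_t(i))$ is constant in $i$. Writing $a_i=[X_t(i)]-2\rho$, we get
$$\begin{aligned}
\Psi_t(G_{t+1})-\Psi_t(G_t^+)&=\max_{\pi\in\Delta_n}\sum_i\beta_t(i)\Big(\pi(i)a_i-\pi(i)\log\frac{\pi(i)}{\pi_t(i)}+\pi(i)-\pi_t(i)\Big)\\
&\le\sum_i\beta_t(i)\pi_t(i)\big(\exp(a_i)-1\big).
\end{aligned}$$
The inequality maximizes each coordinate separately over $[0,\infty)$. Take expectations using (9) and sum over $t$:
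$$\mathbb E\Big[\Psi_{R+1}(G_{R+1})-\sum_t\langle\pi_t,F_t\rangle\Big]\le20\,\mathbb EK. \tag{11}$$

**Lower bound on the potential.** Let $Z_t(i)=\sum_{t'\le t}\big(\bar X_{t'}(i)-[X_{t'}(i)]\big)$. By (8), both processes $\exp(\pm Z_t(i)-\rho t)$ are supermartingales. Put
$$W=\Big(\max_{i,\,t\le R}|Z_t(i)|-2L\Big)_+ .$$
Ville's inequality, a union bound and (6) give $\mathbb P(W>w)\le2n\exp(-L-w)$. Therefore $\mathbb EW\le2/\Gamma$, and $W'=2\Gamma W/L$ has expectation at most one.

Since $\beta_t(i)$ is nondecreasing, summation by parts gives
$$\sum_t\beta_t(i)\big(\bar X_t(i)-[X_t(i)]\big)\le\frac{2B(i)}L\max_t|Z_t(i)|\le4B(i)+W'.$$
Moreover $2\rho\sum_t\beta_t(i)\le2B(i)$ and $\sum_t\gamma_ts_t(i)=B(i)-1$. It follows that
$$G_{R+1}(i)\ge\sum_tF_t(i)+20\,(B(i)-1)-6B(i)-W'.$$
Evaluate the maximum defining $\Psi_{R+1}$ at the point mass on $i$. Since $\varphi(1)\le L$ and $\varphi(0)=\exp(-L)$, (6) yields
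$$\Psi_{R+1}(G_{R+1})\ge G_{R+1}(i)-B(i)-1.$$
Combining the last two displays with (10), we have for every $i$,
$$\Psi_{R+1}(G_{R+1})-\sum_t\langle\pi_t,F_t\rangle\ge\Gamma'A(i,\bar\pi)+4B(i)-9K-12-W'.$$
Maximize over $i$, take expectations, and use (11):
$$\Gamma'\,\mathbb EQ\le29\,\mathbb EK+13. \tag{12}$$

**Comparison with the unknown design.** Now assume (5) and $T\ge10^6|N|$. Choose a distribution $\mu^*$ with $T\mu^*\ge10^6N$.

For $g\in\mathcal G$, the function $1000\,g/(1+T\|g\|_{\mu^*}^2)^{1/2}$ belongs to $1000\,\mathcal G$ and has $N$-norm at most one. Also, (5) with $i=i'$ forces $\xi\ge0$. Hence $(\mu^*,\xi/1000)\in\mathcal F$, and in particular $\mathcal F$ is nonempty.

The saddle point property gives $\langle\pi_t,s_t\rangle\le\langle\pi_t,\xi\rangle/1000$ in every round. Thus
$$K\le\frac{\Gamma'}{1000}\big(\epsilon+A(\pi^*,\bar\pi)\big)\le\frac{\Gamma'}{1000}(\epsilon+Q).$$
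Substituting in (12) gives $0.971\,\mathbb EQ\le0.029\,\epsilon+0.026\,\epsilon$, so $\mathbb EQ\le\epsilon/16$. By (7) and Markov's inequality, $2Q\le\epsilon$ with probability at least $7/8$.

Since $(\bar\lambda,B/\Gamma)\in\mathcal F$, we have $\sigma_i\le(B(i)+\langle\bar\pi,B\rangle)/\Gamma'$. Using (7) again, with probability at least $7/8$,
$$A(i,\bar\pi)+4\sigma_i\le2Q\le\epsilon\qquad\text{for all } i. \tag{13}$$

**The test and the total cost.** Consider Test for an arbitrary $T$. Each batch mean has variance at most $\sigma_i^2/4$ and bias at most $\sigma_i$. By Chebyshev's inequality, it lies within $\sigma_i$ of its expectation with probability at least $3/4$. Hoeffding's inequality, a union bound and (4) then give
$$|\widehat A_i-A(i,\bar\pi)|\le2\sigma_i\quad\text{for all } i$$
with probability at least $1-\delta'$. On this event an accepted lottery is valid, and a lottery satisfying (13) is accepted. Summing $\delta'$ over the stages proves the first claim.

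Stage $e$ makes $O\big(2^e(L\Lambda^2+\log(ne/\delta))\big)$ queries. Once $2^e\ge10^6|N|$, each stage stops with conditional probability at least $3/4$. The expected costs of the later stages therefore decay geometrically, which proves the second claim. ∎

### A.2 Proof of Lemma 1

Let $\mathcal H$ be the compact convex set of functions supported on the support of $\lambda$ with $\|h\|_\lambda\le\sqrt T\sigma$. For each $g\in\mathcal G$,
$$\min_{h\in\mathcal H}\{f(g)-\langle h,g\rangle_\lambda\}=f(g)-\sigma\sqrt T\|g\|_\lambda\le\sigma .$$
By the minimax theorem for a bilinear function on two convex sets, one of them compact [Sio58], a single $h\in\mathcal H$ satisfies $f(g)-\langle h,g\rangle_\lambda\le\sigma$ for all $g\in\mathcal G$. Symmetry of $\mathcal G$ gives the absolute value. ∎

### A.3 Proof of Lemma 2

The function $\sigma(i,i')=\sigma_\nu(\ell_i-\ell_{i'})$ is a pseudometric, and $\sigma_\nu\le\sqrt2\min\{\sigma_\lambda,\sigma_\mu\}$. Let $o$ minimize $b$ and let $o'$ minimize $s$. Then
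$$\sigma(i,o)\le3b(i),\qquad \sigma(i,o')\le3s(i).$$
Let $h_{i,i'}$ be given by Lemma 1 for $\nu$ and $\ell_i-\ell_{i'}$. Put $f_0(g)=\langle h_{o',o},g\rangle_\nu-\ell_{o'}(g)$.

**Case 1: $\sigma(i,o)\le\sigma(i,o')$.** Take $h_i=h_{i,o}$. Its norm is at most $3\sqrt T\,b(i)$. Its error is at most $\sigma(i,o)+\sigma(o',o)\le3\sigma(i,o')\le9s(i)$.

**Case 2: $\sigma(i,o)>\sigma(i,o')$.** Take $h_i=h_{i,o'}+h_{o',o}$. Its error is at most $\sigma(i,o')\le3s(i)$. Its norm is at most $\sqrt T\big(\sigma(i,o')+\sigma(o',o)\big)\le3\sqrt T\sigma(i,o)\le9\sqrt T\,b(i)$. ∎

## Appendix B: Proofs of main results

Both lower bounds use the following lemma, proved in Section B.5. For a tuple of utilities $g$, define
$$P_g^j(x,a,b)=P^j(x,a,b)+g^j(x,a)-g^j(x,b).$$

**Lemma 3.** *Let $P$ be interior, and consider a correct algorithm with $\mathbb E_P\tau<\infty$. There is an allocation $N$ on triples $(x,a,j)$, with $|N|=800\,\mathbb E_P\tau/\log(1/\delta)$, that has the following property. For each $g\in(\mathcal U/8)^k$ with $\|g\|_N\le1$, the event $\mathcal E_g$ that the output is valid for all of $P$, $P_g$ and $P_{-g}$ has probability at least $\frac12$ under $P$.*

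Let $\mathcal E\supseteq\mathcal E_g$ be the event that the output is valid for $P$. Many different outputs are valid, and we handle this by averaging. If $z$ is a constant and $Z$ is a random variable, then
$$z\le Z\text{ on }\mathcal E_g\quad\text{and}\quad Z\ge0\text{ on }\mathcal E\qquad\Longrightarrow\qquad z\le2\,\mathbb E_P[Z\mid\mathcal E]. \tag{14}$$

### B.1 Proof of Theorem 1 and Corollary 1

**Part (a).** Apply Theorem 3 with $\mathcal Z=\mathcal X\times\mathcal A$, $\mathcal G=\mathcal U$, $\ell_i(g)=g(i)$, $\vartheta=0$ and $A(i,i')=P(i,i')-\frac12$. To answer the query $((x,a),i)$, compare $a$ with $i(x)$ and subtract $\frac12$ from the outcome. Condition (5) holds for some $N$ with $|N|\le H_{r_+}+1$.

At an exact winner, all gaps are at least $\epsilon$. Adding mass $D(x)/\epsilon^2$ at $(x,i(x))$ for every $x$ and $i$ ensures that $|g(i)|\le\epsilon$ whenever $\|g\|_N\le1$. Hence $H_\infty\le d/\epsilon^2$, and the iterated logarithm in Theorem 3 is absorbed by $\mathcal L(d)$.

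**Part (b).** Let $\widehat\pi$ be the output, and put $\bar\pi=\mathbb E_P[\widehat\pi\mid\mathcal E]$. Take $N$ and $g$ as in Lemma 3. On $\mathcal E_g$, validity for $P_{\pm g}$ says that $|g(i)-g(\widehat\pi)|\le\xi_i^{\widehat\pi}$ for every $i$. Hence
$$g(i)-g(i')\le\xi_i^{\widehat\pi}+\xi_{i'}^{\widehat\pi}.$$
The gaps are affine in $\widehat\pi$ and nonnegative on $\mathcal E$. So (14) gives $\mathsf C_{1/8}(2\xi^{\bar\pi})\le|N|$. By (3), $H_{r_-}\le H_{1/16}\le4|N|$.

**Corollary 1.** The Kiefer–Wolfowitz theorem [KW60] states that every finite family of linear functionals on a $p$-dimensional space carries a distribution $\lambda$ with $\max_ff(g)^2\le p\,\mathbb E_{f\sim\lambda}f(g)^2$ for all $g$.

Apply it to the functionals $g(x,a)-g(x,b)$, and let $\lambda'$ be the law of a uniformly chosen endpoint. Then $\operatorname{osc}(g)^2\le4p\|g\|_{\lambda'}^2$ on $V$. After we add $4p\lambda'/r_-^2$ to an allocation, every $g\in V$ of norm at most one lies in $r_-\mathcal U$. This proves $H_\infty\le H_{r_-}+Cp$. ∎

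### B.2 Proof of Theorem 2(a)

We symmetrize the game. The strategies are the $n=d^2m$ pairs $(i,q)$, and
$$A\big((i,q),(\tilde i,\tilde q)\big)=M(i,\tilde q)-M(\tilde i,q).$$
A lottery solves the abstract problem exactly when its two marginals satisfy (1).

Take $\mathcal G=\mathcal U^{k+1}$, with components $g^0,g^1,\dots,g^k$. For $q=(i',l)$, put
$$\ell_{(i,q)}(g)=g^0(i)+\sum_{j=1}^kw_{lj}\,g^j(i'),\qquad \vartheta_{(i,q)}=\theta_l.$$
To the opponent $(\tilde i,\tilde q)$, with $\tilde q=(\tilde i',\tilde l)$, assign the tuple
$$\Big(\sum_jw_{\tilde lj}\,u^j_{\tilde i'},\ \ u^1_{\tilde i},\ \dots,\ u^k_{\tilde i}\Big)\in\mathcal G.$$
The difference $A-\vartheta-\ell$ then equals $-\theta_{\tilde l}$, as required. One comparison answers any query; for component $0$, first draw the criterion from $w_{\tilde l}$.

Choose $y$ and $\pi$ that nearly attain $H^S_{r_+}$. Let $y'$ and $\pi'$ be their equal mixtures with exact optimal strategies of $M$. At the product lottery $\pi'\otimes y'$, the abstract gap of $(i,q)$ is
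$$\epsilon+M(\pi',q)-M(i,y')\ge\tfrac12\big(\xi_i^y+\zeta_q^\pi\big).$$
Take nearly optimal allocations for the two terms of $H^S_{r_+}$ and multiply them by four. Place the first on component $0$ and the second on the remaining components. By the scaling in (3), their sum satisfies (5).

As in Section B.1, $H^S_\infty\le d(m+1)/\epsilon^2$. Theorem 3 now gives the claim. ∎

### B.3 Proof of Theorem 2(b) and (c)

Take $N$ from Lemma 3. Let $(\widehat\pi,\widehat y)$ be the output, and let $(\bar\pi,\bar y)$ be its conditional mean given $\mathcal E$. On $\mathcal E$ we have $|M(\widehat\pi,\widehat y)-M^*|\le\epsilon$, and the quantities
$$\widehat\xi_i=2\epsilon+M^*-M(i,\widehat y),\qquad \widehat\zeta_q=2\epsilon+M(\widehat\pi,q)-M^*$$
are at least $\epsilon$. Let $y'$ and $\pi'$ be the equal mixtures of $\bar y$ and $\bar\pi$ with exact optimal strategies. Then
$$\mathbb E[\widehat\xi\mid\mathcal E]\le2\xi^{y'},\qquad \mathbb E[\widehat\zeta\mid\mathcal E]\le2\zeta^{\pi'}. \tag{15}$$

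**The objects.** Use the same utility $g$ on every criterion. This changes $M(i,\widehat y)-M(\widehat\pi,\widehat y)$ by $g(i)-g(\widehat\pi)$. By (1), on $\mathcal E_g$ we have $|g(i)-g(\widehat\pi)|\le\widehat\xi_i$. Summing $N$ over the criteria and using (14), (15) and (3), we obtain
$$\mathsf C_{1/32}(\xi^{y'})\le16|N|. \tag{16}$$

**The challenges.** For a general tuple $g$ and $q=(i,l)$, put
$$\tilde g(q)=\sum_jw_{lj}\big(g^j(i)-g^j(\widehat\pi)\big).$$
The perturbation changes $M(\widehat\pi,q)$ by $-\tilde g(q)$. On $\mathcal E_g$, (1) therefore gives $|\tilde g(q)-\tilde g(\widehat y)|\le\widehat\zeta_q$, and so
$$\tilde g(q)-\tilde g(q')\le\widehat\zeta_q+\widehat\zeta_{q'}. \tag{17}$$

**Part (b).** Define
$$N_0(x,a,j)=\epsilon^{-2}D(x)\,\mathbb P_{i\sim\bar\pi}\big(i(x)=a\big),$$
which has mass $k/\epsilon^2$. Let $g\in(\mathcal U/8)^k$ satisfy $\|g\|_{N+N_0}\le1$. Jensen's inequality gives $\mathbb E[\,|g^j(\widehat\pi)|\mid\mathcal E]\le\epsilon$ for every $j$.

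For $q=(i,l)$ and $q'=(i',l')$, (17) allows us to apply (14) with
$$Z=\widehat\zeta_q+\widehat\zeta_{q'}+\sum_j(w_{lj}+w_{l'j})\,|g^j(\widehat\pi)|.$$
Using $\widehat\zeta\ge\epsilon$ and (15), we get $g(q)-g(q')\le8(\zeta_q^{\pi'}+\zeta_{q'}^{\pi'})$. Thus
$$\mathsf C^S_{1/64}(\zeta^{\pi'})\le64\big(|N|+k/\epsilon^2\big).$$
Together with (16), this proves part (b).

**Part (c).** Let $N_0$ instead put mass $256$ on every pair $(i,j)$. Any $g$ with $\|g\|_{N+N_0}\le1$ then has entries bounded by $1/16$ in absolute value. Fix $q=(i,l)$ and $q'=(i',l')$ with $g(q)\ge g(q')$. Writing $\mathbf 1_i$ for the indicator of object $i$, define
$$h^j=\begin{cases}|g^j(i)|\,\mathbf 1_i-|g^j(i')|\,\mathbf 1_{i'}&\text{if } i\ne i',\\ g^j(i)\,\mathbf 1_i&\text{if } i=i'.\end{cases}$$
Then $h\in(\mathcal U/8)^k$ and $\|h\|_N\le1$. On $\mathcal E$, every coordinate of $\widehat\pi$ is at most $1-\kappa$. In both cases this gives
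$$\tilde h(q)-\tilde h(q')\ge\kappa\big(g(q)-g(q')\big).$$
Apply (17) to $h$, and then use (14), (15) and (3). We obtain
$$\mathsf C^S_\infty(\zeta^{\pi'})\le16\kappa^{-2}\big(|N|+256\,dk\big).$$
Finally, (16) and the proof of Corollary 1 give $\mathsf C_\infty(\xi^{y'})\le16|N|+Cd$. ∎

### B.4 Proof of Proposition 1

We begin with a standard observation. Let $P_0,P_1,\dots,P_J$ have entries in $[\frac14,\frac34]$, and suppose that:

- each comparison has a different mean than under $P_0$ in at most two of $P_1,\dots,P_J$, and the difference is at most $4\epsilon$;
- each output is valid for at most $J/4$ of $P_1,\dots,P_J$.

Then every correct algorithm has expected cost at least $cJ/\epsilon^2$ on one of $P_1,\dots,P_J$.

To see this, truncate the algorithm at a time $t$ equal to ten times its largest expected cost on these instances. It still succeeds on each with probability at least $0.89$. The average relative entropy from its transcript under $P_0$ to those under $P_1,\dots,P_J$ is at most $Ct\epsilon^2/J$. Pinsker's inequality gives $0.89\le\frac14+\sqrt{Ct\epsilon^2/J}$, which proves the observation.

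**Part (a).** Exact optimal strategies and constant allocations of size $\epsilon^{-2}$ show that $H^S_\infty\le d(k+1)/\epsilon^2$. Theorem 2(a) gives the upper bound.

For the lower bound, let $P_0$ be identically $\frac12$. In the instance $P_{i,j}$, let object $i$ beat all others with probability $\frac12+4\epsilon$ along criterion $j$. Then $v(i)=0$, while $v(\pi)\ge4\epsilon(1-\pi_i)$. A valid output must have $\pi_i\ge\frac34$, so each output is valid for at most $k$ of these instances. The observation applies with $J=dk$.

**Part (b).** Single out two objects $o_1,o_2$, and call the others ordinary. Define $P_0$ by
$$P_0^1(o_2,o_1)=P_0^2(o_1,o_2)=\tfrac14,\qquad P_0^1(i,o_1)=P_0^2(i,o_2)=0.4-4\epsilon\quad\text{for ordinary } i.$$
All entries not determined by these and by symmetry equal $\frac12$. For an ordinary $i$, obtain $P_i$ by raising its two displayed entries to $0.4$.

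In $P_i$ we have $v(i)=0$. Since $0.375\le0.4-4\epsilon$, every lottery satisfies
$$\tfrac12\big(P_i^1(\pi,o_1)+P_i^2(\pi,o_2)\big)\le0.4-4\epsilon(1-\pi_i).$$
A valid output again has $\pi_i\ge\frac34$. The observation gives a cost of $\Omega(d/\epsilon^2)=\Omega(d^2)$ on some $P_i$.

Now fix $i$, and consider the following algorithm. It estimates $P^1(i,o_1)$ and $P^2(i,o_2)$ to within $\epsilon/2$, and the other scores of $i$ to within $0.05$, with total failure probability $\delta/(2d^2)$. It returns $i$ if all lower confidence limits are at least $0.4-\epsilon$. Otherwise it runs the algorithm of Theorem 2(a) with confidence parameter $\delta/2$.

This algorithm is correct on all instances. On $P_i$, its expected cost is $O((d+\epsilon^{-2})\log d)=O(d\log d)$. ∎

### B.5 Proof of Lemma 3

Let $\bar N(x,a,j)$ be the expected number of times, under $P$, that $a$ appears in a comparison in context $x$ along criterion $j$. Then $|\bar N|=2\,\mathbb E_P\tau$. Set $N=400\,\bar N/\log(1/\delta)$.

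For $g$ as in the statement, the tensors $P_{\pm g}$ have entries in $[\frac18,\frac78]$. They belong to $\mathcal P(\mathcal U)$, by convexity and invariance under functions of the context.

Bernoulli distributions satisfy $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule for stopped experiments [KCG16, Lemma 1], every event $\mathcal B$ determined at time $\tau$ therefore satisfies
$$\mathrm{kl}\big(\mathbb P_P(\mathcal B),\mathbb P_{P_g}(\mathcal B)\big)\le20\|g\|_{\bar N}^2\le0.05\log\tfrac1\delta .$$
Let $\mathcal B$ be the event that the output is invalid for $P_g$, so that $\mathbb P_{P_g}(\mathcal B)\le\delta$. Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, we obtain
$$\mathbb P_P(\mathcal B)\le0.05+\frac{\log2}{\log100}<0.21.$$
The same holds for $-g$. Hence $\mathbb P_P(\mathcal E_g)\ge1-0.42-\delta>\frac12$. ∎
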